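# Propagating Cluster Tree Distributions through Dynamic Bayesian Networks: Faster Algorithms and Nearly Matching Monotone Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—A population of cells governed by a biological pathway can be tracked by propagating a cluster tree distribution through a Dynamic Bayesian Network. For $N$ variables with $v$ values and at most $p$ parents each, Pichené, Palaniappan, Fabre and Genest perform $T$ steps with clusters of two variables in time $O(TN(N+v)\,p\,v^{p+1})$. We compute the same distributions in time $O(TNp\,(v^{p+2}+v^3\alpha(N)))$, where $\alpha$ is the inverse Ackermann function. For $N\ge 2p$, we prove that one step needs $\Omega(Np\,v^{p+2})$ operations in the worst case on monotone circuits, which do not subtract and divide only by marginals of their input. The function $\alpha$ cannot be dropped in this model either. With unrestricted arithmetic and fixed $p$, the optimal exponent of $v$ is exactly the rectangular matrix multiplication exponent $\omega(1,1,p)$.

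We then turn to overlapping clusters of $k$ variables, for which the direct method has exponent $kp$. We obtain the exponent $\lceil k/2\rceil p+O(k\log 2p)$, and prove that monotone circuits need $\lceil k/2\rceil p$ when $N\ge kp$. Subtraction lowers the exponent further for $k=3$ and large $p$, and, through a recent theorem of Gaspers, when $k$ and $p$ are both large. All bounds count operations at unit cost and take the cluster trees as given.

**Index Terms**—Dynamic Bayesian networks, cluster trees, approximate inference, arithmetic circuits.

## 1 Introduction

Cells running the same pathway differ in the concentrations of their species, so the state of a population is a joint distribution over these concentrations. A *Dynamic Bayesian Network (DBN)* describes how this distribution evolves. Since the distribution is too large to store, inference algorithms project it after each step onto a compact family, following Boyen and Koller [2]. The richer the family, the more correlations survive and the more a step costs. This paper studies that cost.

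Let the DBN have $N$ variables with $v$ values and at most $p$ parents each. The Factored Frontier algorithm [3] keeps only marginals of single variables. It performs $T$ steps in time $O(TNv^{p+1})$, the size of the transition tables. Its hybrid version [4] also keeps a list of likely configurations, and thin junction tree filters [6] keep overlapping clusters. Pichené, Palaniappan, Fabre and Genest [1] keep the pairwise marginals along a Chow-Liu tree [5], and report much better accuracy on biopathways. Their Theorem 1 bounds the time by $O(TNv^{\ell}(N+v^2))$, where $\ell\le 2p$ counts the parents of a pair. Their Theorem 2 refines this to

$$O\big(TN(N+v)\,p\,v^{p+1}\big),\tag{1}$$

which is the best bound we know for the problem. It is quadratic in $N$. They also propose larger clusters, without a complexity bound.

Our first contribution (Theorem 1) is an algorithm with the same output and running time $O(TNp(v^{p+2}+v^3\alpha(N)))$. For $p\ge2$, the factor $N+v$ of (1) thus falls to at most $v+\alpha(N)$. We reuse the separating set of [1, Appendix 2], but reach it in a single pass that spends one matrix product per node and never recomputes a marginal. The pass runs on a tree of $O(p)$ nodes. Restricting a query to such a subtree and precomputing shortcuts is standard (see [7]), and we take the shortcuts from Alon and Schieber [8].

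Our second contribution (Theorem 2) concerns clusters of $k$ variables. A cluster may have $kp$ parents, and we show that an exponent of $\lceil k/2\rceil p+O(k\log 2p)$ suffices. For disjoint clusters, this halving follows from Yates's algorithm [10]. The case of disjoint identical clusters, that is of Kronecker powers, was recently studied by Brand et al. [12]. Our difficulty is that clusters overlap and that parent sets interleave arbitrarily along the tree. We overcome it by combining a heavy-path traversal [9] with the cycle lemma [11]. The same representation lets us bring Strassen's $2\omega/3$ argument [13] and an algorithm of Gaspers [14] to overlapping clusters (Theorem 3).

Our last contribution (Theorem 4) is a set of lower bounds. They show that Theorem 1 is optimal for monotone circuits up to a factor $O(\alpha(N))$, and up to a constant when $\alpha(N)\le v^{p-1}$. They also match the leading term of the exponent in Theorem 2. The method is that of Jerrum and Snir [15], which Komarath, Pandey and Rahul [16] used to relate monotone complexity to treewidth. Here it has to recover the factor $p$, and to apply to circuits that are correct only on normalized tables.

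Section 2 fixes the setting, and Section 3 develops the two subroutines. Section 4 presents the inference algorithms and Section 5 the lower bounds. The Appendix proves Theorem 3.

## 2 Cluster Tree Distributions and their Dynamics

*Notation.* The variables $X_i$, $i\in I=\{1,\dots,N\}$, take values in a set $V$ of size $v\ge2$. We write $x_J$ for a value of $X_J=(X_i,i\in J)$. A *table* is an array indexed by the values of some variables, and products of tables are pointwise. We write $\mu_p=\omega(1,1,p)$ for the exponent of multiplying a real $n\times n$ matrix by an $n\times n^p$ matrix, and $\omega=\mu_1$. This exponent is invariant under permutations of the three dimensions, and the tensor rank of such a product is at least $n^{\mu_p}$ (see [18]).

### 2.1 Cluster Tree Distributions

A *cluster tree* is a tree whose nodes are subsets of $I$, called clusters. They cover $I$, and the clusters containing any given index form a subtree. We assume at most $N$ clusters, each of size at most $k$, with $2\le k\le N$. The intersection of two adjacent clusters is a *separator*. Cluster marginals that agree on the separators define the distribution

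$$B(x)=\prod_{\text{clusters }K}B(x_K)\Big/\prod_{\text{separators }S}B(x_S),$$

with one separator per edge and $0/0=0$. For $k=2$, as in [1], the clusters are the edges of a spanning tree on $I$.

A *Markov tree with $s$ states* is a family $(Z_u)$ indexed by the nodes of a rooted tree, where each $Z_u$ has at most $s$ values and the joint law is $\prod_u\phi_u$. Here $\phi_u=B(z_u\mid z_{u^+})$, where $u^+$ is the predecessor of $u$, and $\phi_u=B(z_u)$ at the root. Rows of probability zero are filled with any distribution.

For $k=2$, the variables $X_i$ form a Markov tree with $v$ states. For any $k$, the tuples $X_K$ form a Markov tree with $v^k$ states.

### 2.2 The Inference Problem

Each index $i$ has a nonempty *parent set* $\hat\imath\subseteq I$ of size at most $p$, and conditional probability tables (CPTs) $P^t(y_i\mid x_{\hat\imath})$. We are given cluster trees $G^0,\dots,G^T$ and a distribution $B^0$ on $G^0$. The distribution $B^t$ on $G^t$ is defined by

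$$B^t(y_K)=\sum_x B^{t-1}(x)\prod_{i\in K}P^t(y_i\mid x_{\hat\imath})\qquad\text{for each cluster $K$ of }G^t.\tag{2}$$

These tables are marginals of one distribution, so they agree on separators. For $k=2$, this is the recursion computed by Algorithm 2 of [1]. We evaluate it exactly.

### 2.3 Models of Computation

Time counts real arithmetic operations and machine steps at unit cost.

Once $G^{t-1}$, $G^t$ and the parent sets are fixed, a *monotone circuit* for one step of (2) consists of binary $+$ and $\times$ gates. Its inputs may be:

- nonnegative constants and entries of the CPTs;
- entries of the marginals of $B^{t-1}$ on clusters, on separators and on single variables;
- reciprocals of the entries for separators and single variables.

It must be correct whenever $B^{t-1}$ and the CPTs are strictly positive.

## 3 Handling Markov Trees with Low Complexity

### 3.1 Reducing the Tree

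We use the following result of Alon and Schieber [8, Section 3]. If a tree with $N$ nodes is labelled by elements of a semigroup, then after a preprocessing with $O(N)$ operations, the product along any path can be computed with $O(\alpha(N))$ operations.

**Proposition 1.** Consider a Markov tree with at most $N$ nodes and $s$ states. After a preprocessing in time $O(Ns^3)$, the following takes time $O(|J|(s^3\alpha(N)+\log|J|))$ for any nonempty set $J$ of nodes. One obtains a set $J'\supseteq J$ of fewer than $2|J|$ nodes, and the law of $Z_{J'}$ as a Markov tree whose leaves lie in $J$.

*Proof:* Let $J'$ be the closure of $J$ under lowest common ancestors. It is obtained by sorting $J$ in preorder and adding the common ancestors of consecutive elements, each found in constant time [9]. The predecessor of a node in $J'$ is its nearest proper ancestor in $J'$.

First sum out, from the leaves, the nodes whose subtree misses $J'$. Each contributes a factor 1. Every remaining node outside $J'$ has exactly one remaining child, since it would otherwise be a lowest common ancestor. These nodes therefore form paths, which either join a node of $J'$ to its predecessor in $J'$ or lie above the top node of $J'$. Summing out a path multiplies its transition matrices, and [8] applies to the semigroup of $s\times s$ matrices. □

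We call this reduced tree the *skeleton* of $J$.

### 3.2 Integrating a Product of Two Tables

Consider a Markov tree on a node set $S$ with values in $V$, two sets $A,C\subseteq S$ of size at most $p$, and tables $F(y,x_A)$ and $H(z,x_C)$ with $y,z\in V$. We want

$$\Phi(y,z)=\sum_{x_S}F(y,x_A)\,H(z,x_C)\prod_{u\in S}\phi_u .$$

Define sets $R_u$ and a set $M$ of *meeting nodes* from the leaves upwards. The set $R_u$ consists of $u$ and of the sets $R_w$ for the children $w\notin M$ of $u$. The node $u$ belongs to $M$ if $R_u$ meets both $A$ and $C$. This $M$ is the separating set of [1, Appendix 2].

> **Algorithm 1: Integration of two tables.**
>
> For each node $u$, children first, let $m_u$ be the product of the messages sent by its children (1 if there are none), and do:
>
> 1. if $u\in M$: set $F:=m_uF$ and send $\phi_u$;
> 2. else if $R_u$ meets $A$: set $F:=\sum_{x_u}\phi_u\,(m_uF)$ and send 1;
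> 3. else if $R_u$ meets $C$: set $H:=\sum_{x_u}\phi_u\,(m_uH)$ and send 1;
> 4. else send $\sum_{x_u}\phi_u\,m_u$.
>
> Return $\sum_{x_M}(mF)\,H$, where $m$ is the message sent by the root.

**Proposition 2.** Algorithm 1 returns $\Phi$. It performs $O(|S|)$ operations of cost $O(v^{p+1})$, and at most $|S|+1$ matrix products whose three dimensions are, in some order, at most $v$, $v$ and $v^p$.

*Proof:* Place an $A$-token on each node of $A$ and a $C$-token on each node of $C$. When a node $u\notin M$ is treated, move its tokens to $u^+$, or discard them if $u$ is the root. When the turn of $u$ comes, it then holds exactly the tokens that started in $R_u$. A treated node of $M$ keeps tokens of both kinds forever, so $|M|\le p$.

We prove three invariants by induction.

- (i) Apart from $y$, the variables of $F$ are the nodes holding an $A$-token. The same holds for $H$, $z$ and $C$-tokens.
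- (ii) The message sent by $u$ depends only on $x_{u^+}$ and on treated nodes of $M$.
- (iii) $\Phi$ is the sum, over the variables not yet summed out, of the product of $F$, $H$, the unused messages, and the tables $\phi_w$ of untreated nodes.

Consider the turn of $u$. By (ii), $m_u$ depends only on $x_u$ and on treated nodes of $M$. By (i), these nodes of $M$ are variables of both $F$ and $H$. Moreover, $x_u$ is a variable of $F$ in cases 1 and 2, and of $H$ in case 3. Multiplying by $m_u$ thus introduces no new variable. In cases 2 and 3, the sum then replaces $x_u$ by $x_{u^+}$, just as the tokens move. This gives (i), and (ii) is immediate.

Case 1 only regroups the factors in (iii). In cases 2–4, the variable $x_u$ occurs in no factor outside the sum. Indeed, the children of $u$ have been treated, the other messages avoid $x_u$ by (ii), and $F$ or $H$ contains $x_u$ only if $u$ holds a token of that kind. So (iii) is preserved. At the end the tokens occupy exactly $M$, and (iii) shows that the output is $\Phi$.

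By (i) and (ii), every stored table has at most $p+1$ variables. There are $O(|S|)$ pointwise products, each of cost $O(v^{p+1})$. Each sum in cases 2–4 has the form $\sum_{x_u}\phi_uU$, where $U$ has at most $v^{p+1}$ entries. If $U$ involves $x_{u^+}$, or if $u$ is the root, the sum costs $O(v^{p+1})$. Otherwise it is the product of a $v\times v$ matrix by a matrix with $v$ rows and at most $v^p$ columns. The final sum multiplies a $v\times v^{|M|}$ matrix by a $v^{|M|}\times v$ matrix. □

## 4 Inference Algorithms

### 4.1 Clusters of Two Variables

> **Algorithm 2: Tree cluster inference.**
>
> For $t=1,\dots,T$:
>
> - preprocess $B^{t-1}$ as in Proposition 1;
> - for each cluster $\{i,j\}$ of $G^t$, compute the skeleton of $\hat\imath\cup\hat\jmath$, and obtain $B^t(y_i,y_j)$ by running Algorithm 1 on it with $F=P^t(y_i\mid x_{\hat\imath})$ and $H=P^t(y_j\mid x_{\hat\jmath})$.

**Theorem 1.** For clusters of two variables, Algorithm 2 computes $B^1,\dots,B^T$ in time

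$$O\big(T\,N\,p\,(v^{p+2}+v^3\alpha(N))\big),$$

and each step is a monotone circuit. With fast matrix multiplication, for fixed $p$ and $\varepsilon>0$, the time is $O(TN\alpha(N)\,v^{\mu_p+\varepsilon})$.

*Proof:* Correctness follows from Propositions 1 and 2. One step costs:

- $O(Nv^3)$ for the transition matrices and the preprocessing;
- $O(p(v^3\alpha(N)+\log 2p))$ for each of the $N-1$ skeletons, which have fewer than $4p$ nodes;
- $O(pv^{p+2})$ for each of the $N-1$ runs of Algorithm 1.

The only divisions are those that form the transition matrices, and nothing is subtracted. With fast multiplication, $v^3$ becomes $v^{\omega+\varepsilon}$ and $v^{p+2}$ becomes $v^{\mu_p+\varepsilon}$. Finally, $\omega\le\mu_p$. □

A recent preprint [19], building on the bound $\omega\le9/4$ of [20], gives $\mu_p\le p+1+\frac1{4p}$. With this value, the second bound exceeds the cost of the Factored Frontier algorithm by a factor of only $\alpha(N)v^{1/(4p)+\varepsilon}$.

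### 4.2 Larger Clusters

Algorithm 1 loses its efficiency on larger clusters, because a token would then sit on $k$ variables. We proceed differently.

Fix a cluster $K$ of $G^t$. We may assume $|K|=k$, by adding members that are summed out at the end. Give each member $i$ exactly $p$ *terminals*. A terminal is a copy of a variable at time $t-1$. The member $i$ has one for each parent, and arbitrary further ones that its CPT ignores. Write $x_{(i)}$ for the values of the terminals of $i$, and put $n=kp$ and $s=v^k$.

**Proposition 3.** After the preprocessing of Proposition 1, one can build the following in time $O(n(s^3\alpha(N)+\log n))$. It is a rooted tree with $O(n)$ nodes and at most two children per node, whose leaves are the terminals. Each edge $e$ carries an index $z_e$ with at most $s$ values. Each node $u$ carries a nonnegative table $W_u$, which depends only on the indices of the edges at $u$, and on the value of $u$ if $u$ is a terminal. These tables satisfy

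$$B^t(y_K)=\sum_{x,z}\ \prod_{i\in K}P^t(y_i\mid x_{(i)})\prod_uW_u ,\tag{3}$$

where $x$ ranges over the values of all terminals.

*Proof:* View $B^{t-1}$ as a Markov tree with $s$ states. For each terminal, choose a cluster containing its variable, and take the skeleton of the chosen clusters. Attach each terminal to its cluster as a new leaf, with the deterministic transition that reads its coordinate. Split each node with more than two children into a chain of copies joined by identity transitions.

Let the edge above $u$ carry the state $z_u$. For an inner node, set $W_u=\prod_w B(z_w\mid z_u)$, the product being over its children. At the root, also multiply by $B(z_u)$ and sum over $z_u$. For a terminal, let $W_u$ indicate that $z_u$ equals its value. Then $\sum_z\prod_uW_u$ is the joint law of the terminals, which gives (3). □

**Theorem 2.** For clusters of at most $k$ variables, $B^1,\dots,B^T$ can be computed in time

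$$O\Big(T\,N\,kp\,\big(v^{\lceil k/2\rceil p+2k\lceil\log_2p\rceil+4k}+v^{3k}\alpha(N)\big)\Big),$$

and each step is a monotone circuit.

*Proof:* We evaluate (3) for one cluster. Put $q=\lceil k/2\rceil p$ and $\lambda=\lceil\log_2p\rceil+1$.

*Step 1: condensing the tree.* Replace each maximal subtree having at most $k$ terminals by a single leaf. Its table depends on these terminals and on the edge above it, if any. Computing these tables from the bottom up costs $O(v^ks^3)$ per node, hence $O(ns^4)$ in all. Every remaining inner node has more than $k$ terminals below it.

*Step 2: an order with small boundaries.* List the nodes in preorder, visiting first the child with fewer terminals below it. The *boundary* of a set of nodes is the set of edges with exactly one end in it. We claim that every prefix of the list has a boundary of size at most $\lambda$.

Let $u$ be the last node of the prefix. Let $d$ count the nodes with two children at which the path from the root to $u$ takes the first child. The boundary consists of one edge at each of these $d$ nodes, and of the edges from $u$ to its children. Each such choice at least halves the number of terminals below the current node.

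- If $u$ is an inner node, then $kp/2^d>k$. So $d\le\lambda-2$, and the boundary has at most $\lambda$ edges.
- If $u$ is a leaf and $d\ge1$, the last of the $d$ nodes is an inner node, so $kp/2^{d-1}>k$. The boundary has $d\le\lambda-1$ edges.

*Step 3: rotating the order.* Call *inputs* the $q$ terminals of some $\lceil k/2\rceil$ members of $K$, and *outputs* the other terminals. The *weight* of a set of nodes is its number of outputs minus its number of inputs. The whole tree has weight at most 0.

Let $\sigma_j$ be the weight of the prefix of length $j$, for $0\le j\le m$, where $m$ is the number of nodes. Choose $j^*$ maximizing $\sigma_j$, and rotate the list so that it starts just after position $j^*$. An initial segment of the new list has weight $\sigma_j-\sigma_{j^*}$ or $\sigma_m-\sigma_{j^*}+\sigma_j$ for some $j$. Both are at most 0. The segment is also a difference of two prefixes, or the complement of such a difference. Its boundary therefore has at most $2\lambda$ edges.

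*Step 4: the sweep.* Fix $y_K$. Let $F$ be the product of the CPTs that involve the inputs. Absorb the nodes in the rotated order. To absorb $u$, multiply $F$ by $W_u$, then sum out the inputs at $u$ and the edges whose two ends are now absorbed. At the end, multiply by the remaining CPTs and sum out the outputs. Each variable is summed out only after all factors containing it have been included, so the result is (3).

After an initial segment $D$, the table $F$ depends on the inputs outside $D$, the outputs inside $D$, and the boundary of $D$. By Step 3, these are at most $q$ terminals and $2\lambda$ edges.

Each edge at $u$ lies in exactly one of the two boundaries before and after absorbing $u$. An inner node has at most three edges, so one of these boundaries misses at most one of them. Absorbing it thus involves at most $q$ terminals and $2\lambda+1$ edges. Absorbing a leaf involves at most $q+k$ terminals and $2\lambda$ edges. In both cases the cost is $O(v^qs^{2\lambda+1})$.

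There are $O(n)$ nodes and $s$ values of $y_K$. The sweeps thus cost $O(nv^qs^{2\lambda+2})$, which dominates Step 1. Adding the cost of Proposition 3 and summing over clusters and time points gives the bound. □

### 4.3 Larger Clusters with Subtraction

If monotonicity is given up, the representation (3) allows smaller exponents. The proof is in the Appendix.

**Theorem 3.** The distributions $B^1,\dots,B^T$ can be computed:

- (a) for $k=3$ and fixed $\varepsilon>0$, in time $O\big(TN\alpha(N)\,v^{(2\omega/3+\varepsilon)p+O(\log 2p)}\big)$;
- (b) for all $k$ and $p$, using [14, Theorem 27], in time $TN\alpha(N)\,v^{O\left(kp/\sqrt{\log(2+\min(k,p))}\right)}$.

For $k=3$, the direct method has exponent $3p$ and Theorem 2 has leading term $2p$. With $\omega\le9/4$ [20], part (a) gives $(3/2+\varepsilon)p$.

## 5 Lower Bounds

**Theorem 4.** In each case below, there are parent sets and trees $G^{t-1},G^t$ for which one step of (2) obeys the stated bound.

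- (a) For $k=2$ and $N\ge2p$, every monotone circuit has at least $\lfloor N/2\rfloor\,p\,v^{p+2}/8$ multiplication gates.
- (b) For $k\ge2$ and $N\ge kp$, every monotone circuit has at least $\lfloor N/k\rfloor\,v^{\lceil k/2\rceil p}$ multiplication gates.
- (c) For $k=v=2$ and $p=1$, every monotone circuit has $\Omega(N\alpha(N))$ gates.
- (d) For $k=2$ and $N\ge\max(2,p)$, every real circuit with gates $+,-,\times,\div$ has at least $(v-1)^{\mu_p}/2$ gates.

### 5.1 A Family of Hard Instances

Arrange $kp$ variables in a grid with $k$ rows and $p$ columns. The clusters of $G^{t-1}$ are the columns and the remaining single variables. These clusters are independent, and the single variables are uniform.

Let $G^t$ contain $m=\lfloor N/k\rfloor$ disjoint clusters of size $k$. In each of them, the $r$-th member has row $r$ as its parent set. Any other variable has a fixed positive CPT. For $k=2$, we complete both trees to spanning trees, the added edges of $G^{t-1}$ having independent ends.

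Single out a value $0\in V$, and let $|a|$ count the nonzero coordinates of a tuple $a$. Introduce positive parameters $f_{i,y,a}$ for $y\ne0$ and $a\in V^p$, and $\xi_{j,c}$ for $c\in V^k$ with $|c|\ge2$. Put $\xi_{j,c}=1$ when $|c|\le1$. For small $\delta>0$, set

$$B^{t-1}(\text{column } j=c)=\delta^{|c|}\xi_{j,c}\quad(c\ne0),\qquad P^t(y_i=y\mid a)=\delta^{\,p+1-|a|}f_{i,y,a}\quad(y\ne0).$$

The remaining entries are fixed by normalization and tend to 1 as $\delta\to0$.

Take a monotone circuit and remove the gates that are identically zero. As $\delta\to0$, each input is equivalent to $L\delta^e$, where $e$ is an integer independent of the parameters and $L$ is a parameter or a positive constant. In particular, a marginal of a single grid variable is equivalent to $1$ or to $\delta$, so its reciprocal has this form too.

By induction, every gate is equivalent to some $L\delta^e$, where $L$ is a nonzero polynomial with nonnegative coefficients. At a $\times$ gate, these polynomials multiply. At a $+$ gate, they add if the two exponents are equal, and otherwise the one with the smaller exponent survives. We thus obtain a circuit with no more gates of either kind that computes the polynomials $L$ from the parameters and positive constants. We call it the *leading circuit*.

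Let $K=\{i_1,\dots,i_k\}$ be one of the $m$ clusters, and let $y\in(V\setminus\{0\})^k$. Every summand of (2) over the grid values has order $\delta^{k(p+1)}$. The leading circuit therefore computes

$$L_{K,y}=\sum_{x\in V^{k\times p}}\ \prod_{r=1}^kf_{i_r,\,y_r,\,x_{r\bullet}}\ \prod_{j=1}^p\xi_{j,\,x_{\bullet j}},\tag{4}$$

where $x_{r\bullet}$ is a row of $x$ and $x_{\bullet j}$ is a column.

### 5.2 Parse Trees

A *parse tree* is obtained by unfolding the leading circuit from an output, keeping one operand of each $+$ gate and both operands of each $\times$ gate. Since nothing cancels, the products of the leaves of the parse trees are, up to positive constants, exactly the monomials of that output.

Call a triple $(K,y,x)$ in (4) a *term*, and fix for each term a parse tree producing its monomial. This tree has one $f$-leaf for each row.

Suppose that a $\times$ gate $\gamma$ occurs in the tree with an $f$-leaf below it. Then it occurs only once, since copying its subtree to a second occurrence would repeat that leaf. It splits the leaves, and hence the rows, into three *parts*: left, right and outside.

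**Proposition 4.** Let $\Sigma$ be a set of terms in whose parse trees $\gamma$ occurs with an $f$-leaf below it.

1. The cluster $K$, the division of the rows into parts, and the values $y_r$ of the rows below $\gamma$ are constant over $\Sigma$.
2. If a parameter $\xi_{j,c}$ lies in one part for some term of $\Sigma$, then the entries of column $j$ in the other two parts are constant over $\Sigma$.
3. In each column, the entries of at most one part vary over $\Sigma$.

*Proof:* Replace the left part of one tree by that of another. The result is a parse tree of the first output, so it has exactly one leaf $f_{i_r,y_r,\cdot}$ for each $r$, and no other $f$-leaf. The two left parts therefore carry the same pairs $(i_r,y_r)$. The same holds for the right parts. At least one such pair exists and the clusters are disjoint, which proves 1.

We can now form *mixtures*, taking each of the three parts from any term of $\Sigma$. Each mixture produces the monomial of some term, whose rows come from the chosen parts. Suppose that $\xi_{j,c}$ lies in one part of a mixture. Keep that part, and take the other two from an arbitrary term of $\Sigma$. The monomial still contains $\xi_{j,c}$, so its column $j$ equals $c$. This proves 2, even for mixtures.

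Finally, suppose that column $j$ varies in two parts. Each of them then has a nonzero entry in that column for some term. Mixing these gives a column $c$ with $|c|\ge2$, so the parameter $\xi_{j,c}$ lies in some part of the mixture. The other two parts are then constant in column $j$, a contradiction. □

### 5.3 Proof of Theorem 4

*(a)* Consider a term and a column $j$ whose two entries are nonzero. The paths joining the two $f$-leaves and the leaf $\xi_{j,x_{\bullet j}}$ meet at a $\times$ gate, which has these three leaves in three different parts. Charge the pair (term, $j$) to this gate. The total number of charges is

$$m\,(v-1)^2\cdot p\,(v-1)^2\,v^{2p-2}.$$

Fix a gate that receives a charge. Let $\Sigma$ be the set of terms involved in its charges, and let $h\ge1$ be the number of columns involved. By Proposition 4:

- the cluster and at least one of $y_1,y_2$ are constant over $\Sigma$;
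- the $h$ columns involved are constant;
- every other column takes at most $v$ values, as the two rows lie in different parts.

The gate thus receives at most $h(v-1)v^{p-h}$ charges. This is at most $(v-1)v^{p-1}$, because $h\le v^{h-1}$. The number of $\times$ gates is therefore at least $mp(v-1)^3v^{p-1}\ge mp\,v^{p+2}/8$.

*(b)* In each parse tree, start at the output and descend while some child has more than $k/2$ $f$-leaves. As $k\ge2$, this stops at a $\times$ gate, and each of its three parts has at most $\lfloor k/2\rfloor$ rows. Charge the term to this gate. By Proposition 4, the terms charged to one gate share their cluster, and each column takes at most $v^{\lfloor k/2\rfloor}$ values among them. So there are at most $(v-1)^kv^{\lfloor k/2\rfloor p}$ of them. There are $m(v-1)^kv^{kp}$ terms in all, which gives the bound.

*(c)* We use the theorem of Chazelle and Rosenberg [17] on off-line interval sums, for the semigroup $(\mathbb Z,\max)$. It gives $n$ intervals of $\{1,\dots,n\}$ whose construction from singletons requires $\Omega(n\alpha(n))$ binary unions.

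Take $n=\lfloor N/2\rfloor$, and let $G^{t-1}$ be the path $1,\dots,N$ with $X_1$ uniform on $\{0,1\}$. From $X_u$ to $X_{u+1}$, let the value change from 0 to 1 with probability $\delta\xi_u$, and from 1 to 0 with probability $\delta^2$. Each variable at time $t$ copies its only parent, except with probability $\delta^2$.

To the interval $[l,r]$, assign its own pair of variables, with parents $l$ and $r+1$. Let $G^t$ contain these $n$ disjoint pairs. The pair has value $(0,1)$ with probability equivalent to $\frac\delta2\sum_{u=l}^r\xi_u$.

The leading coefficient of each input is a positive constant or $\xi_u/2$. So the construction of Section 5.1 yields a leading circuit for these $n$ linear forms. Since nothing cancels, each gate feeding them computes a constant or a linear form, and each product has a constant operand. The supports of the forms are thus built by unions at the $+$ gates, and the bound follows.

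*(d)* Let $B^{t-1}$ be uniform, and let both members $i,j$ of a cluster have the same $p$ parents. Then

$$v^p\,B^t(y_i,y_j)=\sum_{a\in V^p}P^t(y_i\mid a)\,P^t(y_j\mid a).$$

The CPT entries with $y_i,y_j\ne0$ range over a nonempty open set, and the other entries are affine functions of them. The circuit therefore computes the product of a generic $(v-1)\times v^p$ matrix by a generic $v^p\times(v-1)$ matrix. By Strassen's elimination of divisions, the rank of a bilinear map is at most twice the number of nonscalar multiplications and divisions in any circuit computing it [18, Chapter 14]. Here the rank is at least $(v-1)^{\mu_p}$. □

## 6 Conclusion and Perspectives

For clusters of two variables and $N\ge2p$, the worst-case monotone cost of a step is $\Theta(Np\,v^{p+2})$ whenever $\alpha(N)\le v^{p-1}$. In all other cases it is within a factor $O(\alpha(N))$ of this value. With unrestricted arithmetic and fixed $p$, the exponent of $v$ is exactly $\mu_p$. For clusters of $k$ variables and $N\ge kp$, the monotone exponent is $\lceil k/2\rceil p$ up to an additive $O(k\log 2p)$.

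These results are theoretical, and we have run no experiments. Algorithm 1 is elementary, whereas Theorems 2 and 3 improve on the direct method only for large parent sets. We leave open whether the logarithmic term in Theorem 2 is needed, and what the exponent is for $k\ge3$ when subtraction is allowed.

## Appendix: Proof of Theorem 3

Both parts evaluate (3) on the tree of Proposition 3, for each of the $v^k$ values of $y_K$.

### Clusters of Three Variables

By adding at most two ignored terminals per member, we may assume that 3 divides $p$. Put $g=v^{p/3}$. Order the nodes as in Step 2 of Theorem 2, without condensing the tree. Every node has a terminal in its subtree, so the same halving argument bounds the boundary of each prefix by $\log_2(3p)+2$.

Colour each terminal by the member it belongs to. Alon's necklace theorem [21] states that a sequence of beads in $c$ colours, with each count divisible by $r$, can be shared among $r$ parties with at most $(r-1)c$ cuts, so that all parties get equally many beads of each colour. Six cuts in our list therefore distribute the nodes into regions $D_1,D_2,D_3$, each with $p/3$ terminals of each member. Exhaustive search finds these cuts in time polynomial in $p$.

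An edge between two regions lies in the boundary of one of the six prefixes ending at a cut. There are thus $O(\log 2p)$ such edges, and we enumerate their $v^{O(\log 2p)}$ joint values. Fix one such value.

Let $x_{ij}$ denote the terminals of member $i$ in region $j$, a block with $g$ values. Each region is a forest. Summing out its edges from the bottom up gives a table $U_j(x_{1j},x_{2j},x_{3j})$ in time $O(ps^3g^3)$. Next compute

$$H_j=\sum_{x_{jj}}P^t(y_j\mid x_{j1},x_{j2},x_{j3})\,U_j(x_{1j},x_{2j},x_{3j}).$$

This is the product of a $g^2\times g$ matrix by a $g\times g^2$ matrix.

Put $e_{ij}=(x_{ij},x_{ji})$ for $i<j$. What remains of (3) is

$$\sum_{e_{12},e_{13},e_{23}}H_1(e_{12},e_{13})\,H_2(e_{12},e_{23})\,H_3(e_{13},e_{23}),$$

the trace of a product of three $g^2\times g^2$ matrices. All these products cost $O(g^{2\omega+\varepsilon})$, which gives (a). □

### Large Clusters

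Define the *width* of a table as the binary logarithm of its number of entries. Gaspers [14, Theorem 27] proves the following. Given tables over a commutative ring, with widths at most $b$ that sum to $L$, the sum of their product over all assignments can be computed with $2^{O(L/\sqrt{\log(2+L/b)})}$ operations, plus the time to read them.

Applied directly to (3), this bound is too weak, since $L$ can be of order $k^2p\log v$. We first reduce the width.

Going up the tree, mark a node $u$ when $u$ and the descendants joined to it through unmarked nodes number at least $k$. These sets of nodes are disjoint, so $O(n/k)=O(p)$ nodes are marked. Then mark their lowest common ancestors too, which at most doubles this number.

The unmarked nodes now form $O(p)$ components, each with fewer than $k$ nodes. A component has at most one edge going up. It also has at most one edge going down, since otherwise it would contain the lowest common ancestor of two marked nodes. Sum out the inner edges of each component from the bottom up, in time $v^{O(k)}$ per component.

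This leaves $O(p)$ tables, one per component or marked node. Each involves at most $k$ terminals and three edges, so its width is at most $4k\log_2v$. There are also $k$ CPT factors, each of width $p\log_2v$. We may therefore take $b=4\max(k,p)\log_2v$, and $L\le c\,kp\log_2v$ for an absolute constant $c\ge4$.

The quantity $L/\sqrt{\log(2+L/b)}$ increases with $L$. At $L=c\,kp\log_2v$ we have $L/b\ge\min(k,p)$. The sum thus costs

$$v^{O\left(kp/\sqrt{\log(2+\min(k,p))}\right)}.$$

Apart from the factor $\alpha(N)$ in Proposition 3, the other costs per cluster amount to a factor $(kp)^{O(1)}v^{O(k+p)}$, which this expression absorbs. This gives (b). □
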